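# Differentiating ZX Diagrams to Any Order at Additive Cost, and the Cost of Indefinite Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yeung and Koch showed that the first derivative of a ZX diagram with $n$ parameterised spiders is a single diagram with $O(n)$ extra nodes. Iterating their rule $r$ times costs $O(2^rn)$, or $O(nr)$ for linear phases. We show that the order can be paid for additively. If the labels are computed by a program of length $s$ built from arithmetic, elementary and special functions, then one gadget of size $O(N\log^2N)$, where $N=n+s+r$, holds all partial derivatives up to order $r$. Together with lower bounds, this determines the worst-case cost of differential operators up to logarithmic factors. We also determine the cost of indefinite integration, which was left open. It is linear for the diagrams whose definite integrals were known, and $\Theta(2^n)$ in general.

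## 1 Introduction

The ZX-calculus [2] describes linear maps on qubits by diagrams. In variational problems the diagrams carry parameters, and one needs their derivatives and integrals. Since the calculus is universal, these can always be drawn as diagrams of exponential size. The question is how little must be added to the original diagram.

The main theorem of Wang, Yeung and Koch [1, Theorem 14] answers this for the first derivative. A gadget of size $O(n)$, attached to the $n$ parameterised spiders, differentiates any diagram of the algebraic ZX-calculus [3]. They also integrate over $[-\pi,\pi]$ at cost $O(n)$ when all parameterised phases are $\pm k\theta$ for one integer $k$, and they pose the indefinite integration of arbitrary diagrams as an open problem.

In this paper we extend the differentiation theorem to all orders, with nearly optimal size. For labels of bounded complexity, all derivatives up to order $n$ together cost only a factor $O(\log^2 n)$ more than the first derivative does in [1]. We then show that the problem of indefinite integration has an efficient solution for the diagrams integrated in [1], and none for arbitrary diagrams.

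### Related Work

Derivatives were first written as sums of ZX diagrams [4, 5]. Single diagrams were obtained in [1] and, independently, by Jeandel, Perdrix and Veshchezerova [6]. Each use of the rule in [1] adds a box labelled $f'$ for every box labelled $f$, so $r$ uses cost $O(2^rn)$. For linear phases the new boxes can be taken constant, which gives $O(nr)$. Shaikh, Wang and Yeung [7] draw polynomials of degree $r$ in a Hamiltonian using at least $r$ copies of its controlled diagram. We know of no earlier rule that avoids multiplying the size by the order.

The same product occurs outside ZX. Taylor-mode automatic differentiation carries $r+1$ coefficients through every operation [8]. Tensor networks can imitate arithmetic circuits [9], but a value stored as an amplitude cannot be copied and must be rebuilt for each use. For polynomial labels of moderate degree, some polynomial bound is to be expected from Valiant's closure of VNP under taking coefficients [10]. Our contribution is the near-linear, additive bound.

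Several of our tools are borrowed. Checking the memory of a machine by sorting goes back to Gurevich and Shelah [11]. Sharing one table among many queries is known as mass production [12]. Reading the iterates of a polynomial derivation as histories of an urn is as in [13]. Lower bounds on tensor networks by transcendence degree appear in Jia and Wolf [14]. We also use the Hamming weight gadget of [1].

### Summary of results

1. One diagram of size $O(N\log^2N)$, with $N=n+s+r$, for all partial derivatives up to order $r$. (Theorem 9)
2. For $r<2^{\lfloor n/2\rfloor}$ and $s\ge 4n$, the worst-case cost of a differential operator of order $r$ is $\min\{s+r,\,nr\}$ up to logarithmic factors. For unrestricted labels it is $\Theta(nr)$. (Theorem 12)
3. For linear phases with arbitrary real frequencies, the $r$-th derivative costs $n+\sqrt r$ times logarithmic factors. (Theorem 13)
4. Indefinite integration at linear cost for rational labels, a tight exponential lower bound in general, and approximate integration at near-linear cost. (Theorems 14, 16 and 17)

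All bounds concern the size of diagrams, not the time needed to contract them.

**Note:** Lemmas 1 and 4 are proved in the appendix.

## 2 Algebraic ZX-calculus

### 2.1 Generators and interpretation

Diagrams are built from wires, which may bend and cross, and the following nodes:
$$Z_a=|0\cdots0\rangle\langle0\cdots0|+a\,|1\cdots1\rangle\langle1\cdots1|,\qquad H=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \triangle^{\pm1}=\begin{pmatrix}1&\pm1\\0&1\end{pmatrix}.$$
The node $Z_a$ is the *green box* with *label* $a\in\mathbb C$. It may have any number of legs, and the usual green spider is the case $a=e^{i\varphi}$.

We interpret a diagram as a *tensor*, that is, a function of the bits on its open wires. A one-legged box is the tensor $z\mapsto a^z$, with $0^0=1$. The *size* of a diagram is its number of nodes plus its number of wires. Integers are carried on bundles of wires in binary, and logarithms in bounds are to base 2.

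### 2.2 Additional notation

In a *parameterised diagram* the graph is fixed, and $n\ge1$ of the labels are functions $f_1,\dots,f_n$ of $\theta$ in an open set $\Omega\subseteq\mathbb R^m$. As in [1], we unfuse these boxes. The diagram becomes a parameter-free part $M$ composed with the state
$$F=\bigotimes_{j=1}^n\big(|0\rangle+f_j|1\rangle\big),\qquad F_x=\prod_{j=1}^n f_j^{x_j}\quad(x\in\{0,1\}^n).$$
Derivatives and integrals commute with $M$, so it suffices to apply them to $F$.

The *cost* of a parameterised tensor is the least size of a parameterised diagram representing it. An upper bound on cost is therefore an additive overhead that works for every $M$. A lower bound applies to every diagram, with arbitrary labels, in the case where $M$ is the identity.

### 2.3 Useful lemmas

The first lemma collects standard constructions.

**Lemma 1.**

(a) A product of tensors, possibly sharing variables and summed over some of them, has cost at most a constant times the total cost of the factors.

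(b) If $h$ has a Boolean circuit of fan-in two with $c$ gates, inputs and outputs in total, then the indicator of $z'=h(z)$ has cost $O(c)$.

(c) Every tensor on $\ell$ bits has a diagram of size $O(2^\ell)$ which depends on the tensor only through one-legged boxes labelled by its entries.

**Lemma 2** (cf. [14, Theorem 2]). The entries of a diagram with $q$ green boxes generate a field of transcendence degree at most $q$ over $\mathbb Q$.

*Proof.* The entries are polynomials in the labels with coefficients in $\mathbb Q(\sqrt2)$. ∎

Our larger diagrams are easiest to describe by algorithms.

**Definition 3.** A *weighted machine* has a fixed finite list of instructions, a fixed number of $w$-bit registers, a memory of $2^w$ words, and a *table* $\lambda_0,\dots,\lambda_{T-1}\in\mathbb C$. Initially each bit of the first $T$ memory cells is a constant or an input bit. All other cells and all registers are zero, and the *weight* is 1. In one step the machine can:

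- read or write the cell addressed by a register;
- apply to its registers a function with a Boolean circuit of size $O(w^2)$;
- guess a word;
- multiply the weight by $\lambda_u^{\,e}$, for register values $u<T$ and $e$;
- jump conditionally on a register, accept, or reject.

The *tensor* of the machine sends an input to the sum of the weights of its accepting runs.

The machine cannot read its table or its weight. To guess a number in a given range, it guesses a word and rejects if the word is out of range.

**Lemma 4.** Let $T\ge2$ and $\log T\le w=O(\log T)$. If every run halts within $T$ steps, then the tensor of the machine has a diagram of size $O(T\log^2T)$. The table enters this diagram only through one-legged boxes with labels $\lambda_u^{2^b}$.

In particular, the table may depend on $\theta$.

## 3 Differentiating ZX diagrams

We collect all derivatives in one tensor, with extra wires that select the order. Throughout, $r\ge1$ and $\ell=\lceil\log(r+1)\rceil$, so that $2^\ell\le2r$.

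**Definition 5.** For a multi-index $\alpha=(\alpha_1,\dots,\alpha_m)$ of $\ell$-bit numbers, let
$$F^{[r]}(x,\alpha)=\begin{cases}\partial^\alpha F_x&\text{if }|\alpha|\le r,\\0&\text{otherwise.}\end{cases}$$

Plugging a basis state into the $\alpha$ wires gives one partial derivative. When $m=1$, plugging in $\sum_{k\le r}c_k(\theta)|k\rangle$ applies the differential operator $\sum_{k\le r}c_k\partial^k$. By Lemma 1(c), this costs a further $O(r)$.

The Leibniz rule already improves on iteration. Its case $r=1$ recovers the bound of [1].

**Proposition 6.** If $m=1$ and the labels are $r$ times differentiable, then $F^{[r]}$ has cost $O(nr)$.

*Proof.* Put $t_j(0,0)=1$ and $t_j(1,k)=f_j^{(k)}/k!$ for $k\le r$, and let all other entries of $t_j$ be zero. For $k\le r$,
$$F_x^{(k)}=k!\sum_{k_1+\dots+k_n=k}\ \prod_{j}t_j(x_j,k_j).$$
Each $t_j$ costs $O(r)$ by Lemma 1(c), as does the factor equal to $k!$ for $k\le r$ and to 0 otherwise. The condition on the sum is checked by a chain of $\ell$-bit adders in which overflow is forbidden. This chain has size $O(n\ell)$. Lemma 1(a) and (b) finish the proof. ∎

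Theorem 12 will show that $nr$ cannot be improved for arbitrary labels. In applications, however, the labels are given by formulas.

**Definition 7.** A *program* is a list of functions $g_1,\dots,g_t:\Omega\to\mathbb C$ that starts with the parameters $\theta_1,\dots,\theta_m$. Each later $g_\nu$ is a constant, a sum $g_a+g_b$, a product $g_ag_b$, or a *call* $\phi\circ g_a$, where $a,b<\nu$. In a call, $\phi=y_1$ for functions $y_1,\dots,y_p$ that are holomorphic near $g_a(\Omega)$ and satisfy
$$y_h'=P_h(y_1,\dots,y_p),\qquad P_h\in\mathbb C[Y_1,\dots,Y_p],\quad\deg P_h\le2. \tag{1}$$
The length of a call is $p$ plus the total number of monomials in (1). Every other entry has length 1. The *length* of the program is the sum of these lengths. The program *computes* the labels if each $f_j$ occurs in the list.

Calls of constant length give $e^z$, $1/z$, $\log z$, $z^c$, the trigonometric and hyperbolic functions, and many special functions. For example, the error function comes from $y_1'=y_2$, $y_2'=-2y_2y_3$, $y_3'=1$.

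A wire can copy a bit but not an amplitude. So when a value is needed $k$ times, we record the exponent $k$ in binary and run the program backwards on these exponents. The only expensive step is to produce a higher Taylor coefficient of a call.

**Lemma 8.** Consider a call, a point $z$ of its domain and $d\ge1$. Suppose the memory of a weighted machine lists the monomials of each $P_h$. Suppose its table contains their coefficients, the values $y_h(z)$, and $1/d!$. Then there is a subroutine of $O(d)$ steps whose non-rejecting runs have total weight $\phi^{(d)}(z)/d!$.

*Proof.* Put $y_0=1$ and $P_0=0$, so that every monomial in (1) has the form $\gamma\,y_uy_v$. A list $(h_1,\dots,h_e)$ stands for the product $y_{h_1}\cdots y_{h_e}$. Start with the list $(1)$ and repeat the following $d$ times.

- Guess a position in the list, and let $h$ be the index stored there.
- Guess a monomial $\gamma\,y_uy_v$ of $P_h$, rejecting if there is none.
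- Multiply the weight by $\gamma$, overwrite that position with $u$, and append $v$.

Each round takes $O(1)$ steps. By the product rule and (1), a round differentiates the weighted sum of the products represented by the runs. After $d$ rounds this sum is $\phi^{(d)}$. Finally, multiply the weight by $y_h(z)$ for each nonzero entry $h$ of the list, and by $1/d!$. ∎

We can now prove the main theorem. The point is that the orders $d$ requested during one run add up to at most $2r$, however long the program is.

**Theorem 9.** Suppose $f_1,\dots,f_n$ are computed by a program of length $s$, in any number of parameters. Then $F^{[r]}$ has cost
$$O(N\log^2N),\qquad N=n+s+r,$$
with an absolute implied constant.

*Proof.* Constants and the maps $z\mapsto-z$ and $z\mapsto\pm z^2/4$ are calls of constant length, and $uv=\frac14(u+v)^2-\frac14(u-v)^2$. After multiplying $s$ by a constant, we may therefore assume that the program uses only sums and calls.

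Fix $\theta$. Let $\Delta_\nu$ be the Taylor series of $g_\nu(\theta+X)-g_\nu(\theta)$ in $X=(X_1,\dots,X_m)$. For $k\in\mathbb N^t$ write $\Delta^k=\prod_\nu\Delta_\nu^{k_\nu}$. Let $\equiv$ denote equality up to terms of total degree greater than $r$. No $\Delta_\nu$ has a constant term, so $\Delta^k\equiv0$ whenever $|k|>r$.

We describe a weighted machine with input $(x,\alpha)$. Its memory holds the combinatorial description of the program. Its table holds:

- the numbers $d!$ and $1/d!$ for $0\le d\le r$;
- the values $f_j(\theta)$;
- for each call $\phi\circ g_a$, the coefficients in (1) and the values of $\phi',y_1,\dots,y_p$ at $g_a(\theta)$.

The description and the table have $O(N)$ entries each, and only the table depends on $\theta$.

The machine keeps an array $k\in\mathbb N^t$, initially zero, and a counter $K=|k|$. It rejects as soon as $K>r$. This discards only monomials that are $\equiv0$.

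*Stage 1.* For each $j$ with $x_j=1$, look up the index $\nu$ with $f_j=g_\nu$. Guess whether to multiply the weight by $f_j(\theta)$ or to increase $k_\nu$ by one. This expands the product of the factors $f_j(\theta)+\Delta_\nu$, so afterwards
$$\sum_{\text{surviving runs}}\text{weight}\cdot\Delta^k\ \equiv\ F_x(\theta+X). \tag{2}$$

*Stage 2.* For $\nu=t,t-1,\dots,m+1$, we eliminate $\Delta_\nu$ while preserving (2). Let $\kappa=k_\nu\le r$.

If $g_\nu=g_a+g_b$, then $\Delta_\nu=\Delta_a+\Delta_b$. Guess $h\in\{0,\dots,\kappa\}$ and multiply the weight by $\binom\kappa h$, using three table entries. Add $h$ to $k_a$, add $\kappa-h$ to $k_b$, and set $k_\nu=0$. By the binomial theorem this preserves (2), and $K$ is unchanged.

If $g_\nu=\phi\circ g_a$, put $c_d=\phi^{(d)}(g_a(\theta))/d!$. Then $\Delta_\nu\equiv c_1\Delta_a+\sum_{d=2}^rc_d\Delta_a^d$, and hence
$$\Delta_\nu^\kappa\equiv\sum_{h=0}^\kappa\binom\kappa h c_1^{\kappa-h}\sum_{d_1,\dots,d_h=2}^r c_{d_1}\cdots c_{d_h}\,\Delta_a^{\kappa+(d_1-1)+\dots+(d_h-1)}. \tag{3}$$
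Guess $h\in\{0,\dots,\kappa\}$ and multiply the weight by $\binom\kappa hc_1^{\kappa-h}$, which takes $O(1)$ steps. Add $\kappa$ to $k_a$ and set $k_\nu=0$. Then repeat the following $h$ times:

- guess $d\in\{2,\dots,r\}$;
- add $d-1$ to $k_a$ and to $K$, rejecting if $K>r$;
- run the subroutine of Lemma 8, which contributes the factor $c_d$.

By (3), this preserves (2).

*Stage 3.* Now $k_\nu=0$ for all $\nu>m$, so $\Delta^k=X_1^{k_1}\cdots X_m^{k_m}$. Reject unless $(k_1,\dots,k_m)=\alpha$. Otherwise multiply the weight by $\alpha_1!\cdots\alpha_m!$ and accept.

If $|\alpha|\le r$, then by (2) the accepting runs have total weight $\partial^\alpha F_x(\theta)$. If $|\alpha|>r$, no run accepts. The tensor of the machine is therefore $F^{[r]}$.

It remains to bound the running time. Outside the inner loop of Stage 2, a run takes $O(n+s)$ steps. A pass through that loop which reaches the subroutine takes $O(d)$ steps and has increased $K$ by $d-1\ge d/2$. Since $K$ never decreases and is at most $r$ when the subroutine starts, all these passes take $O(r)$ steps together. Lemma 4 applies with $T=O(N)$. ∎

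**Remark 10.** The labels of the resulting diagram are fixed constants and powers of the table entries. No derivative of any $f_j$ has to be evaluated in order to write it down, even though it encodes $\binom{m+r}{r}$ partial derivatives of $F$.

Next we show that Proposition 6 and Theorem 9 together are nearly optimal. The hard examples have one parameter and labels of modulus one, so they are ordinary ZX diagrams.

**Lemma 11.** Let $1\le d\le r<2^{\lfloor n/2\rfloor}$.

(a) There are $n$ labels, computed by a program of length at most $4nd$, such that every diagram for $F^{(r)}(0)$ has at least $nd/2$ green boxes.

(b) There are $n$ labels, computed by a program of length at most $4n$, and a differential operator $\mathcal L$ of order at most $r$, such that every diagram for $\mathcal LF(0)$ has at least $r+1$ green boxes.

*Proof.* (a) Note that $1\le\ell\le n/2$. Choose algebraically independent real numbers $\beta_{jk}$ and put
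$$f_j=e^{i2^{j-1}\theta}\quad(j\le\ell),\qquad f_j=\exp\Big(i\sum_{k=1}^d\beta_{jk}\theta^k\Big)\quad(j>\ell).$$
By Horner's rule these have a program of length $1+2\ell+(n-\ell)(3d+1)\le4nd$.

Fix $j>\ell$ and $v\in\{0,\dots,r\}$. Let the first $\ell$ bits of $x$ spell $v$, let $x_j=1$, and let all other bits be zero. Then
$$F_x^{(r)}(0)=\sum_{k=0}^r\binom rk(iv)^{r-k}f_j^{(k)}(0).$$
The right side is a polynomial in $v$ of degree at most $r$. By interpolation, every $f_j^{(k)}(0)$ with $k\le r$ lies in the field generated by $i$ and the entries of $F^{(r)}(0)$. Since $f_j(0)=1$, taking the formal logarithm shows that every $\beta_{jk}$ lies there too. The field has transcendence degree at least $(n-\ell)d\ge nd/2$, and Lemma 2 applies.

(b) Take $f_j=e^{i2^{j-1}\theta}$ for all $j$. Choose a polynomial $P$ of degree at most $r$ with $P(0),\dots,P(r)$ algebraically independent, and let $\mathcal L=P(-i\partial)$. These $r+1$ values are entries of $\mathcal LF(0)$, so Lemma 2 applies again. ∎

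**Theorem 12.** Let $1\le r<2^{\lfloor n/2\rfloor}$ and $s\ge4n$. Let $C(n,r,s)$ be the largest cost of $\mathcal LF$, over differential operators $\mathcal L$ of order at most $r$ in one parameter and lists of $n$ labels computed by programs of length at most $s$. Then
$$\mu/17\ \le\ C(n,r,s)\ \le\ O(\mu\log^2\mu),\qquad\mu=\min\{s+r,\ nr\}.$$
For unrestricted smooth labels, the largest cost of $F^{(r)}$ is $\Theta(nr)$.

*Proof.* The upper bounds are Proposition 6 and Theorem 9. For the lower bound, put $d=\min\{r,\lfloor s/(4n)\rfloor\}$. If $d=r$, Lemma 11(a) gives $C\ge nr/2$. This case also proves the last claim. Otherwise $d\ge s/(8n)$, and the two parts of Lemma 11 give $C\ge\max\{s/16,r\}\ge(s+r)/17$. ∎

The term $r$ in this lower bound comes from the coefficients of $\mathcal L$. A single derivative can be cheaper still.

**Theorem 13.** Let $f_j=e^{i(\omega_j\theta+\varphi_j)}$ with arbitrary real $\omega_j$ and $\varphi_j$. Then $F^{(r)}$ has cost $O(N\log^2N)$ with $N=n+\sqrt r\log(2r)$.

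*Proof.* By the multinomial theorem,
$$F_x^{(r)}=r!\,F_x\sum_k\prod_{j=1}^n\frac{(i\omega_j)^{k_j}}{k_j!},$$
where $k\in\mathbb N^n$ ranges over the vectors with $|k|=r$ and with $k_j=0$ whenever $x_j=0$. A weighted machine guesses and checks $k$ in $O(n)$ steps. With $r!$, $f_j(\theta)$ and $i\omega_j$ in its table, it produces all factors except the $1/k_j!$ in $O(n)$ further steps.

Let $B=\lceil\sqrt r\rceil$. Add to the table the number 2 and the numbers $1/(u2^e)!$ for $0\le u\le2B$ and $0\le e\le\log r$. The table now has $O(N)$ entries.

For each $j$, let $e\ge0$ be least with $k_j\le2B\cdot2^e$, and round $k_j$ up to a multiple $\hat k_j$ of $2^e$. This takes $O(1)$ register operations, and $1/\hat k_j!$ is in the table. If $e=0$ then $\hat k_j=k_j$, and otherwise $\hat k_j-k_j<2^e<k_j/B$. Now use
$$\frac1{k_j!}=\frac{(k_j+1)(k_j+2)\cdots\hat k_j}{\hat k_j!}.$$
The numerators contain at most $\sum_jk_j/B\le\sqrt r$ integer factors in total. To multiply by a positive integer $v$ in $O(1)$ steps, guess a position $b$ at which $v$ has the binary digit 1 and multiply the weight by $2^b$.

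Every run takes $O(N)$ steps on words of $O(\log N)$ bits, so Lemma 4 applies. ∎

## 4 Integrating ZX diagrams

In this section $m=1$ and $\Omega$ is an interval.

### 4.1 Circuits

The labels integrated in [1] are $u$ and $1/u$, where $u=e^{ik\theta}$. We allow arbitrary rational functions of any common function $u$.

**Theorem 14.** Let $u:\Omega\to\mathbb C$ be continuous. Let $f_j=p_j(u)/q_j(u)$, where $p_j$ and $q_j$ are polynomials of degree at most $d_j\ge1$ and $q_j(u)$ has no zero on $\Omega$. Put
$$d=\sum_jd_j,\qquad b_k=\frac{u^k}{\prod_jq_j(u)}\quad(0\le k\le d).$$
Then there is a parameter-free diagram $A$ of size $O(d)$ with $F=A\sum_{k=0}^db_k|k\rangle$. Consequently, for any $\theta_0\in\Omega$,
$$\int_{\theta_0}^\theta F(t)\,dt=A\sum_{k=0}^d\Big(\int_{\theta_0}^\theta b_k(t)\,dt\Big)|k\rangle$$
has cost $O(d)$.

*Proof.* Let $c_j(0,k)$ and $c_j(1,k)$ be the $k$-th coefficients of $q_j$ and $p_j$ respectively. Putting $F_x$ over the common denominator $\prod_j q_j(u)$ gives $F_x=\sum_kA(x,k)\,b_k$, where
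$$A(x,k)=\sum_{k_1+\dots+k_n=k}\ \prod_jc_j(x_j,k_j).$$
Carry $k_j$ on $\lceil\log(d_j+1)\rceil$ wires. Then $c_j$ costs $O(d_j)$ by Lemma 1(c).

For each $j$ and $e$, make $2^e$ copies of the bit of $k_j$ with place value $2^e$. This gives fewer than $2d$ wires in total, and their Hamming weight is $\sum_jk_j$. The Hamming weight of $v$ wires is computed in binary by a diagram of size $O(v)$ [1, Section 4.1]. So $A$ has size $O(d)$. The state plugged into it costs $O(d)$ by Lemma 1(c). ∎

**Example 15.** Let $f_j=e^{i\kappa_j\omega\theta}$ with $\omega\ne0$ and nonzero integers $\kappa_j$. Then $d=\sum_j|\kappa_j|$ and $b_k=e^{i(k-d_-)\omega\theta}$, where $d_-=\sum_{\kappa_j<0}|\kappa_j|$. An antiderivative is obtained by using the label $\theta$ for $k=d_-$ and the label $b_k/(i(k-d_-)\omega)$ for every other $k$. Taking $\kappa_j=\pm1$, every diagram whose definite integral is given in [1] has an indefinite integral at the same cost $O(n)$.

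### 4.2 General integration

By Lemma 1(c), any integral of $F$ costs $O(2^n)$. We show that no general rule does better, even for a fixed family of elementary phases.

We use a theorem of Siegel [15] on the Bessel function $J_0$. *If $\xi_1,\dots,\xi_v$ are algebraic numbers whose squares are nonzero and pairwise distinct, then $J_0(\xi_1),\dots,J_0(\xi_v)$ are algebraically independent over $\mathbb Q$.*

**Theorem 16.** Let $f_j=\exp(i\,2^{-j}\sin\theta)$ on $\mathbb R$, for $j=1,\dots,n$. Every diagram for $\frac1{2\pi}\int_{-\pi}^\pi F\,d\theta$ has at least $2^n-1$ green boxes. Every parameterised diagram for an antiderivative of $F$ has at least $2^{n-1}$ green boxes. Hence both definite and indefinite integration have worst-case cost $\Theta(2^n)$.

*Proof.* Put $\xi_x=\sum_jx_j2^{-j}$. By Bessel's integral,
$$\frac1{2\pi}\int_{-\pi}^\pi F_x\,d\theta=\frac1{2\pi}\int_{-\pi}^\pi e^{i\xi_x\sin\theta}\,d\theta=J_0(\xi_x).$$
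For $x\ne0$ the $\xi_x$ are distinct positive rationals, so these $2^n-1$ entries are algebraically independent. Lemma 2 gives the first claim.

Now let $G'=F$, where $G$ is a parameterised diagram with $q$ green boxes. Since $F_0=1$,
$$J_0(\xi_x)=\frac{G_x(\pi)-G_x(-\pi)}{G_0(\pi)-G_0(-\pi)}.$$
These numbers lie in the field generated by $\sqrt2$ and the $2q$ values of the labels at $\pm\pi$. Hence $2q\ge2^n-1$, and so $q\ge2^{n-1}$. ∎

The obstruction concerns exact integration. Theorem 9 removes it once an exponentially small error is allowed.

**Theorem 17.** Fix $\rho,\eta>0$ and let $R=\{z:|\mathrm{Re}\,z|\le\rho+\eta,\ |\mathrm{Im}\,z|\le\eta\}$. Suppose the labels are holomorphic near $R$, are bounded by $B\ge1$ on $R$, and are computed near 0 by a program of length $s$. For $0<\varepsilon<1$, put $N=s+n\log(2B)+\log(1/\varepsilon)$. Then there is a parameterised diagram $G$ of size $O_{\rho,\eta}(N\log^2N)$ with
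$$\Big\|G(\theta)-\int_0^\theta F(t)\,dt\Big\|_2\le\varepsilon\qquad\text{for all }\theta\in[-\rho,\rho].$$

*Proof.* Put $\psi(z)=\eta\operatorname{artanh}z$, $\sigma=\tanh(\rho/\eta)$ and $\tau=\tanh(1+\rho/\eta)$, so that $\sigma<\tau<1$. On the unit disc we have $|\mathrm{Re}\operatorname{artanh}z|\le\operatorname{artanh}|z|$ and $|\mathrm{Im}\operatorname{artanh}z|<\pi/4$. Hence $\psi$ maps the disc $|z|\le\tau$ into $R$.

On this disc $\tilde F=F\circ\psi$ has norm at most $(1+B^2)^{n/2}\le(2B)^n$. By Cauchy's estimate, its Taylor coefficients $v_k=\tilde F^{(k)}(0)/k!$ satisfy $\|v_k\|_2\le(2B)^n\tau^{-k}$.

For $t\in[-\rho,\rho]$ we have $F(t)=\sum_kv_k\tanh^k(t/\eta)$ and $|\tanh(t/\eta)|\le\sigma$. Define
$$G(\theta)=\sum_{k=0}^r v_k\int_0^\theta\tanh^k(t/\eta)\,dt.$$
The error is at most $\rho\,(2B)^n(\sigma/\tau)^{r+1}/(1-\sigma/\tau)$. This is at most $\varepsilon$ for some $r=O_{\rho,\eta}(N)$.

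The function $\psi$ is a call of constant length, with auxiliary functions $1/(1\pm z)$. So the labels of $\tilde F$ are computed near 0 by a program of length $s+O(1)$. Take the diagram of Theorem 9 for $\tilde F^{[r]}$ at the point 0, and plug in the state
$$\sum_{k\le r}\frac1{k!}\Big(\int_0^\theta\tanh^k(t/\eta)\,dt\Big)|k\rangle,$$
which costs $O(r)$. The result represents $G$. ∎

**Example 18.** For the family of Theorem 16, take $\rho=\pi$ and $\eta=1$. Then $B=O(1)$ and $s=O(n)$. Its exact antiderivative needs $2^{n-1}$ boxes, but size $O(n\log^2n)$ suffices for error $2^{-n}$ on $[-\pi,\pi]$.

## 5 Example Application: Quantum Machine Learning

Let $U(\theta)$ be a circuit made of fixed gates and $n$ Pauli rotations, and let $E(\theta)$ be the expectation value of a fixed observable in the state $U(\theta)|0\cdots0\rangle$. As in [1], $E$ is a parameter-free diagram $M$ composed with $2n$ boxes. A rotation by an angle $\vartheta$ contributes the labels $e^{i\vartheta}$ and $e^{-i\vartheta}$. Theorem 9 gives the following at once.

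**Corollary 19.** Suppose the angles are computed from $\theta$ by a program of length $s$. Then one copy of $M$ and a gadget of size $O(N\log^2N)$, with $N=n+s+r$, represent all partial derivatives of $E$ up to order $r$.

This covers hybrid models in which a classical neural network with $O(s)$ weights and $\tanh$ activations chooses the angles. The derivatives may be taken in the inputs and the weights simultaneously.

Barren plateau analysis needs moments of derivatives. The variance diagram of [1] treats first derivatives, with uniformly distributed parameters that are each used once. The idea of Theorem 14, a table placed behind a Hamming weight gadget, removes these restrictions.

**Proposition 20.** Suppose each angle is one of the parameters, with sharing allowed, and each parameter is used. Let the parameters be independent with arbitrary distributions. For any multi-indices $\alpha^1,\dots,\alpha^t$, the moment
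$$\mathbf E\Big[\prod_{c=1}^t\partial^{\alpha^c}E\Big]$$
is a single diagram made of $t$ copies of $M$ and a gadget of size $O(tn)$.

*Proof.* Suppose $\theta_a$ is used by $n_a$ rotations. In copy $c$, a bit string on its $2n_a$ legs has amplitude $e^{i\delta_{ac}\theta_a}$. Here $\delta_{ac}+n_a$ is the Hamming weight of the string after negating the bits on the legs labelled $e^{-i\theta_a}$. Writing $\chi_a(\delta)=\mathbf E[e^{i\delta\theta_a}]$, the required gadget is the tensor
$$\prod_a\Big(\chi_a\Big(\sum_c\delta_{ac}\Big)\prod_c(i\delta_{ac})^{\alpha^c_a}\Big).$$
The factor $\chi_a$ is a function of the Hamming weight of $2tn_a$ bits. Each of the other $t$ factors belonging to $a$ is a function of the Hamming weight of $2n_a$ bits. By the Hamming weight gadget and Lemma 1, the total cost is $O(\sum_atn_a)=O(tn)$. ∎

## 6 Conclusion and further work

For labels given by programs, the order of differentiation adds to the size of a ZX diagram, up to logarithmic factors, where earlier rules multiplied by it. Exact integration behaves differently: it has linear cost for rational labels and exponential cost for some elementary ones. Three questions remain.

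1. **Logarithmic factors:** Theorem 12 leaves a gap of $\log^2\mu$. Our upper bound also inherits the large constant of the sorting network in [16]. Batcher's network avoids that constant at the price of one more logarithm.
2. **Single derivatives:** We do not know whether the term $\sqrt r$ in Theorem 13 is necessary.
3. **Incommensurable frequencies:** For linear phases with arbitrary real frequencies, neither Theorem 14 nor Theorem 16 decides whether exact antiderivatives have polynomial cost.

## A Proofs of the lemmas

**Proof of Lemma 1.** (a) For each variable, join all its occurrences to one green box with label 1. Give this box an open leg unless the variable is summed over.

(b) The box $Z_1$ copies or discards a bit, the one-legged box $Z_0$ is the state $|0\rangle$, and $HZ_{-1}H$ is NOT. Since $\triangle|z\rangle=|0\rangle+z|1\rangle$, the map $\triangle^{-1}Z_1(\triangle\otimes\triangle)$ sends $|z_1,z_2\rangle$ to $|z_1z_2\rangle$, where $Z_1$ has two inputs and one output. This is AND. Replace each gate of the circuit by its diagram.

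(c) A circuit of size $O(2^\ell)$ computes all indicators $[z=v]$, for $v\in\{0,1\}^\ell$, by extending prefixes one bit at a time. Attach to the output $[z=v]$ a one-legged box labelled by the entry $a_v$. The resulting tensor is $\prod_va_v^{[z=v]}=a_z$. ∎

**Proof of Lemma 4.** By [16], $T$ items can be sorted by a fixed network of $O(T\log T)$ comparators. So $O(T)$ records of $O(\log T)$ bits can be sorted by a Boolean circuit of size $O(T\log^2T)$.

Pad every run with idle steps to length exactly $T$. We build a Boolean circuit whose inputs are the machine's input $x$ and words $z=(z_1,\dots,z_T)$. If step $j$ is a guess, then $z_j$ is the guessed word. If it is a read, then $z_j$ is the value claimed to be read. For any other step the circuit requires $z_j=0$.

*Registers.* Given $z$, a chain of $T$ circuits of size $O(w^2)$ computes the current instruction and the registers at every step. It also checks that the run accepts.

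*Memory.* Each step emits a record consisting of an address, the time, a read/write flag and a value. A step that does not access memory emits a write to the dummy address $2^w$. Add $T$ write records with time 0 for the initial cells. Sort all records by address and then by time.

The circuit checks each read record against its predecessor in the sorted list. If the predecessor has the same address, the two values must agree. If it has a different address, or there is none, the value read must be 0.

By induction on time, these checks hold exactly when every read returns the true contents of its cell. Let $\mathrm{ok}(x,z)$ be the conjunction of all checks so far. The strings $z$ with $\mathrm{ok}(x,z)=1$ are then in bijection with the accepting runs on $x$.

*Weights.* If step $j$ multiplies the weight by $\lambda_u^{\,e}$, put $(u_j,e_j)=(u,e)$. Otherwise put $(u_j,e_j)=(0,0)$. The weight of the run is
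$$\prod_{u<T}\lambda_u^{E_u},\qquad E_u=\sum_{j:\,u_j=u}e_j<T\,2^w.$$
To compute all $E_u$, take the triples $(u_j,0,e_j)$, add a *marker* $(u,1,0)$ for each $u<T$, and sort lexicographically. Scan the list with a running sum of the third entries, reset after each marker. The sum arriving at the marker for $u$ is $E_u$, and we store it in that marker. Sort again, by the second entry and then the first. The last $T$ positions now hold $E_0,\dots,E_{T-1}$ in order.

The whole circuit has size $O(T\log^2T)$. Writing $E_{u,b}$ for bit $b$ of $E_u$, the tensor of the machine is
$$x\ \longmapsto\ \sum_z\mathrm{ok}(x,z)\prod_{u,b}\big(\lambda_u^{2^b}\big)^{E_{u,b}(x,z)}.$$
Each of the $O(T\log T)$ factors in the product is a one-legged box on an output of the circuit. Lemma 1 completes the proof. ∎
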